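\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Suc}{\mathbb{S}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}
\title{Sharp Recovery Thresholds of Confined Orthogonal Matching Pursuit for Sparse Random Combinatorial Matrices}
\author{Claude}
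\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confined orthogonal matching pursuit (OMP) reconstructs a $K$-sparse signal $\bx\in\mathbb{R}^n$ from $\by=\bA\bx$ by discarding the columns that meet a zero measurement and running $K$ greedy iterations on the rest. Let $\bA\in\{0,1\}^{m\times n}$ have independent uniform columns of weight $d$. Under a spark assumption, Zhao, Wen, Yang, and Ma bounded the failure probability by $1/(n-K)$ when $m=2\e K\ln(n-K)$. We determine the exact threshold of the same algorithm as $K,n\to\infty$, with no spark assumption. For every limiting load $\lambda=\lim Kd/m\in(0,1)$ and every limiting distribution $F$ of the nonzero entries with no atom at zero, we give a formula for a constant $c_F$ with the following property. If $m\sim cK\ln n$, then the recovery probability tends to zero for $c<c_F$, and it equals $1-n^{1-c/c_F+o(1)}$ for $c>c_F$. We also find the exact worst case over all confined signals. In particular, $1.78K\ln n$ measurements suffice for every confined signal, and $0.6K\ln n$ suffice for Gaussian sparse signals. Both values are below $K\ln n/\ln^2 2\approx2.08K\ln n$, which is the limit of any argument that requires all false columns to be discarded. The analysis also gives the exact thresholds of ordinary OMP for these matrices.
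\end{abstract}

\section{Introduction}
The basic problem of compressed sensing is to reconstruct a vector $\bx\in\mathbb{R}^n$ with $K$ nonzero entries from
\begin{equation}\label{eq:model}
\by=\bA\bx ,
\end{equation}
where $\bA$ is a known $m\times n$ matrix. Orthogonal matching pursuit (OMP) builds the support one index at a time. It picks the column most correlated with the residual and then refits $\by$ on all the columns picked so far. With a budget of $K$ iterations, one wrong choice causes failure.

The number of measurements needed by OMP has mostly been studied for Gaussian matrices. Tropp and Gilbert~\cite{TG} showed that about $4K\ln n$ measurements suffice. Fletcher and Rangan~\cite{FR} lowered the constant to $2$ and asked how much is gained when the nonzero entries differ in size. Wen, Zhang, and Yu~\cite{WZY} gave signal-dependent sufficient conditions, including the constant $1.9$ for Gaussian sparse signals with $K=O(\sqrt{\ln n})$. These proofs use Gaussian tails for the correlations. When the matrix is sparse and binary, the tails are of Poisson type instead.

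Sparse matrices have an advantage of their own: if cancellations are impossible, a zero measurement excludes every column that meets it. This rule appears in Sudocodes~\cite{SBB} and in the work of Khajehnejad et al.~\cite{KDXH}. Zhao, Wen, Yang, and Ma~\cite{ZWYM} combined it with OMP and called the result \emph{confined OMP}. They studied \emph{random combinatorial matrices}, whose columns are independent and uniform among the binary vectors of weight $d$. For a load $\lambda=Kd/m<1$, and assuming $spark(\bA)>K$, they bounded the failure probability by
\begin{equation}\label{eq:old}
(n-K)\lambda^d
\end{equation}
(see \cite[Theorems 4 and 5]{ZWYM}, where $\lambda=1/\beta$). At the best load $\lambda=1/\e$, this gives recovery with high probability above $\e K\ln n$ measurements, and failure probability at most $1/(n-K)$ at $2\e K\ln(n-K)$.

The proof of \eqref{eq:old} counts only the event that every false column is discarded. This is the success event of the COMP decoder in group testing. Johnson, Aldridge, and Scarlett~\cite{JAS} analyzed that decoder for near-constant column weights. Their calculation replaces $\lambda$ in \eqref{eq:old} by $1-\e^{-\lambda}$ and gives $K\ln n/\ln^2 2\approx 2.08K\ln n$ measurements. To our knowledge, this is the best guarantee for confined OMP that follows from earlier work. With fewer measurements, polynomially many false columns survive, so any further progress must analyze the greedy iterations.

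This paper carries out that analysis. Its contributions are the following.
\begin{itemize}
\item For every load $\lambda\in(0,1)$, we find the exact base $\rho_F$ that replaces $\lambda$ in \eqref{eq:old} when the nonzero entries have limiting distribution $F$. This gives the sharp threshold and the exact failure exponent (Theorem~\ref{thm:main}). No spark condition and no moment condition are needed.
\item We find the exact worst case over all confined signals (Theorem~\ref{thm:worst}). At every load, its threshold is strictly below that of COMP.
\item We deduce that $1.78K\ln n$ measurements suffice for every confined signal, and that $3.56K\ln n$ give failure probability $o(1/n)$. The corresponding constants in \cite{ZWYM} are $2.72$ and $5.44$. For Gaussian sparse signals, $0.6K\ln n$ measurements suffice (Corollary~\ref{cor:numbers}).
\end{itemize}
Our results are asymptotic, whereas \eqref{eq:old} applies at finite size. They concern $K$-step pursuit. Other decoders, such as $l_1$-minimization, need only $O(K\ln(n/K))$ sparse binary measurements~\cite{BGIKS}.

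We borrow two ideas from the Gaussian theory. The comparison with a run on the true columns alone is from \cite{TG}. The observation that a union bound over the iterations is wasteful is from \cite{FR}, where it is avoided by means of Brownian motion. We use a covering argument instead.

Sec.~\ref{sec:pre} recalls the algorithm and defines the threshold. Sec.~\ref{sec:ana} contains the analysis, Sec.~\ref{sec:exp} evaluates the threshold in examples, and Sec.~\ref{sec:con} concludes. The longer proofs are in the appendices.

\emph{Notation:} The support of $\bx$ is $\Omega$, with $|\Omega|=K$. The column $\bA_j$ is \emph{true} if $j\in\Omega$ and \emph{false} otherwise. We put $\bB=\bA_\Omega$ and let $L_i$ be the number of ones in row $i$ of $\bB$. The mean of the entries of $\bv\in\mathbb{R}^\Omega$ is $\bar v$. For a sequence of such vectors, $\bv\Rightarrow V$ means that $\|\bv\|_\infty$ stays bounded and the empirical distribution of the entries converges weakly to the law of $V$. The mass of a measure $\nu$ is $|\nu|$, and $\delta_a$ is the unit mass at $a$.

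\section{The Algorithm and Its Threshold}\label{sec:pre}
\subsection{Confined OMP Algorithm}
\begin{definition}[Confined signal and confined set]
A signal is \emph{confined} if no nonempty subset of its nonzero entries sums to zero. The \emph{confined set} is $\Gamma=\{j: A_{i,j}=0\text{ whenever }y_i=0\}$.
\end{definition}
The i.i.d.\ signals of \cite[Definition 2]{ZWYM} are almost surely confined in this sense. Unless stated otherwise, $\bx$ is deterministic and probabilities are taken over $\bA$.

We study \cite[Algorithm 2]{ZWYM} in exact arithmetic, with both tolerances equal to zero. If $|\Gamma|=K$, it returns the least squares fit on $\Gamma$. Otherwise it starts from the residual $\br=\by$ and repeats the following step at most $K$ times, stopping if $\br=\boldsymbol 0$. It selects a new index $j\in\Gamma$ that maximizes $|\bA_j^T\br|$, fits $\by$ by least squares on the selected columns, and updates $\br$. Ties go to the smallest index. Ordinary OMP is the same procedure with $\{1,\dots,n\}$ in place of $\Gamma$. Let $\Suc$ be the event that the output equals $\bx$.

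To treat both algorithms together, set $\chi=1$ for confined OMP and $\chi=0$ for ordinary OMP. Call row $i$ \emph{admissible} if $\chi=0$ or $L_i\ge1$. Call a column admissible if all its ones lie in admissible rows. For a confined signal, $y_i=0$ exactly when $L_i=0$, so the algorithm searches precisely the admissible columns.

Throughout the paper, $\bA$ is a random combinatorial matrix, $n\to\infty$, and
\begin{equation}\label{eq:regime}
K\to\infty,\qquad K\le \frac n2,\qquad \frac{m}{K\ln n}\to c\in(0,\infty),\qquad \frac{Kd}{m}\to\lambda\in(0,1).
\end{equation}
Thus $d\sim c\lambda\ln n$, $K=\e^{O(d)}$, and both $K$ and $d$ are $o(m)$. We take $n$ large enough that $Kd\le m$.

\subsection{The Rate of a Random Variable}
For a bounded random variable $V$, let $\mathrm{CP}(V)$ be the law of a sum of a Poisson$(\lambda)$ number of independent copies of $V$. The nonnegative measure $\mathrm{CP}(V)-\chi\e^{-\lambda}\delta_0$ has Laplace transform
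\[
\psi_V(s)=\e^{-\lambda}\left(\exp(\lambda\EE\e^{sV})-\chi\right).
\]
Define
\begin{equation}
\rho_+(V)=\inf_{s\ge0}\e^{-s}\psi_V(s),\qquad \rho(V)=\max\{\rho_+(V),\rho_+(-V)\}.
\end{equation}
For a vector $\bv$, we write $\rho(\bv)$ for the rate of a uniformly chosen entry. A change of variable gives $\rho(\theta V)\le\rho(V)$ for $0\le\theta\le1$.

The map $\rho_+$, and hence $\rho$, is weakly continuous on the laws supported in a fixed bounded interval. Indeed, it is an infimum of continuous maps, so it is upper semicontinuous. If $V\le0$, then $\rho_+(V)=0$ and continuity follows. Otherwise, $\e^{-s}\psi(s)\to\infty$ uniformly over the laws near that of $V$, so the infimum can be restricted to a fixed compact interval. This gives continuity and also $\rho_+(V)>0$. In particular, $\rho(V)=0$ exactly when $V=0$.

\subsection{The Cores of a Distribution}
The columns of $\bB$ are positively correlated, so the correlation of a true column is its coefficient plus a common shift. The next definition identifies the coefficients that remain unselected in the presence of this shift. For a measure $\nu$ on $\mathbb{R}$ with bounded support and $0<|\nu|\le1$, put
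\begin{gather}
b(\nu)=\frac{\lambda\int x\,d\nu}{1+\lambda(1-|\nu|)},\qquad
\alpha(\nu)=\max_{x\in\operatorname{supp}\nu}|x+b(\nu)|,\\
R(\nu)=\int x^2\,d\nu+\frac{\lambda\left(\int x\,d\nu\right)^2}{1+\lambda(1-|\nu|)}.\label{eq:R}
\end{gather}

\begin{definition}[Core]
Let $H$ be a measure with $|H|\le1$. A nonzero measure $\mu\le H$ of bounded support is a \emph{core} of $H$ if $H-\mu$ is concentrated on $\{x:|x+b(\mu)|\ge\alpha(\mu)\}$.
\end{definition}

\begin{lemma}[Extremal properties of cores]\label{lem:core}
For $0<w<|H|$, there is a unique core $\mu$ of $H$ with mass $w$. Every nonzero $\nu\le H$ of bounded support satisfies
\begin{equation}\label{eq:subgrad}
R(\nu)\ge R(\mu)+\alpha(\mu)^2(|\nu|-w).
\end{equation}
If $|\nu|=w$, then $\alpha(\nu)\ge\alpha(\mu)$, and $R(\nu)=R(\mu)$ holds only for $\nu=\mu$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:core}.\end{proof}

Let $F$ be a probability distribution on $\mathbb{R}$ with $F(\{0\})=0$. For $0<t<1$, let $\mu_t$ be its core of mass $1-t$, and write $b_t=b(\mu_t)$ and $\alpha_t=\alpha(\mu_t)$. We have $\alpha_t>0$, since otherwise $\mu_t=(1-t)\delta_{-b_t}$, which forces $b_t=0$. Let $U_t$ have law $\mu_t+t\delta_{-b_t}$, and define
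\begin{equation}\label{eq:cF}
\rho_F=\sup_{0<t<1}\rho(U_t/\alpha_t),\qquad c_F=\frac{1}{\lambda\ln(1/\rho_F)}.
\end{equation}
Suppose that $X\sim F$ is bounded. As $t\downarrow0$, we have $\mu_t\to F$ in total variation, $b_t\to b(F)$, and $\alpha_t\to\alpha(F)>0$. By continuity,
\begin{equation}\label{eq:t0}
\rho(X/\alpha(F))\le\rho_F .
\end{equation}

For the worst case, put $\kappa=\lambda/(1+\lambda)$ and let $Z_z\in\{-1,1\}$ have mean $z$. Define $\rho_*=\max_{|z|\le1}\rho(Z_z-\kappa z)$. By the symmetry $z\mapsto-z$,
\begin{equation}\label{eq:star}
\rho_*=\max_{|z|\le1}\,\inf_{s\ge0}\,\e^{-s-\lambda}\left[\exp\left(\lambda\e^{-\kappa sz}(\cosh s+z\sinh s)\right)-\chi\right].
\end{equation}
Set $c_*=1/(\lambda\ln(1/\rho_*))$. At $s=0$, the expression in \eqref{eq:star} equals $1-\chi\e^{-\lambda}$ and has derivative $\kappa z-1+\chi\e^{-\lambda}$. This is negative because $\kappa<1-\e^{-\lambda}$. Hence
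\begin{equation}\label{eq:strict}
\rho_*<1-\chi\e^{-\lambda}.
\end{equation}
Moreover,
\begin{equation}\label{eq:extremal}
|V+\lambda\EE V|\le1\ \text{ a.s.}\quad\Longrightarrow\quad\rho(V)\le\rho_* .
\end{equation}
To see this, put $Z=V+\lambda\EE V$ and $z=\EE Z$. Then $V=Z-\kappa z$, and convexity gives $\EE\e^{sZ}\le\EE\e^{sZ_z}$ for all real $s$. Since $\lambda\EE U_t=b_t$, it follows that $0<\rho_F\le\rho_*$ and $0<c_F\le c_*<\infty$.

\section{Analysis of the Algorithm}\label{sec:ana}
We first collect the properties of the true columns that we need. We then compute the probability that one false column wins some iteration, follow the residual through the $K$ iterations, and combine the two.

\subsection{Regularity of the True Columns}
Let $\bG=\bB^T\bB/d$ and $\bN=\bG-\boldsymbol I$. The entries of $\bN$ are nonnegative. Let $\bxi$ be a uniform binary vector of weight $d$, independent of $\bB$.

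\begin{definition}[Regular sequence]
A deterministic sequence of matrices $\bB$ is \emph{regular} if there are constants $C,T_1,T_2,\dots$ such that the following hold.
\begin{itemize}
\item[(R1)] $\sum_{r\ge0}\|\bN^r\one\|_\infty\le C$.
\item[(R2)] For each integer $h\ge1$, the vector $\bl^{(h)}$ with entries $L_i1_{\{L_i>T_h\}}$ satisfies $\bA_j^T\bl^{(h)}\le d/h$ for all $j\in\Omega$, and $\PP_{\bxi}\{\bxi^T\bl^{(h)}>d/h\}\le\e^{-hd}$.
\item[(R3)] Along any subsequence, $\bv\Rightarrow V$ implies that the empirical distribution of the entries of $\bB\bv$ converges weakly to $\mathrm{CP}(V)$.
\end{itemize}
\end{definition}
The vector $\bv$ in (R3) may depend on $\bB$. This is what lets us handle the adaptive choices of the algorithm.

\begin{lemma}[Regularity]\label{lem:reg}
For every $D>0$, there are sets $\mathcal G_n$, defined for large $n$, such that $\PP\{\bB\notin\mathcal G_n\}\le n^{-D}$ and every sequence with $\bB\in\mathcal G_n$ is regular. Furthermore, for every regular sequence and every fixed $M$,
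\begin{equation}\label{eq:gram}
\sup_{\|\bv\|_\infty\le M}\|\bG\bv-\bv-\lambda\bar v\one\|_1=o(K).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:reg}.\end{proof}

\subsection{The Correlation of a False Column}
\begin{lemma}[One residual]\label{lem:ld}
For a regular sequence and a fixed $M$, uniformly over $\|\bv\|_\infty\le M$,
\[
\PP_{\bxi}\{\bxi\text{ is admissible},\ |\bxi^T\bB\bv|\ge d\}^{1/d}=\rho(\bv)+o(1).
\]
The same holds with a strict inequality in the event.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ld}.\end{proof}

Consider the \emph{oracle run}, which is OMP applied to $\by$ with the true columns only. After $k$ iterations, let $\Lambda_k$ be the selected set and let $S_k=\Omega\setminus\Lambda_k$. By (R1), $\bG$ is invertible, so the residual equals $\bB\bu^{(k)}$ for a unique $\bu^{(k)}\in\mathbb{R}^\Omega$. This vector satisfies
\begin{equation}\label{eq:normal}
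u^{(k)}_j=x_j\quad(j\in S_k),\qquad (\bG\bu^{(k)})_j=0\quad(j\in\Lambda_k).
\end{equation}
Put $a_k=\|\bG\bu^{(k)}\|_\infty$, so that the largest true correlation is $da_k$. For $0\le k<K$ we have $a_k>0$, and we set $\bv^{(k)}=\bu^{(k)}/a_k$.

The entrywise inequality $|\bu^{(k)}|\le\bN|\bu^{(k)}|+\theta\one$ holds with $\theta=a_k$. By \eqref{eq:normal}, it also holds with $\theta=\|\bx_{S_k}\|_\infty$. Iterating it and using (R1) gives
\begin{equation}\label{eq:linf}
\|\bu^{(k)}\|_\infty\le C\min\{a_k,\|\bx_{S_k}\|_\infty\}.
\end{equation}
In particular, $\|\bv^{(k)}\|_\infty\le C$. Since $\|\bG\bv^{(k)}\|_\infty=1$, \eqref{eq:gram} and \eqref{eq:normal} show that, whenever $\bv^{(k)}\Rightarrow V$ and $k/K\to t$,
\begin{equation}\label{eq:limitV}
|V+\lambda\EE V|\le1\ \text{ a.s.},\qquad \PP\{V+\lambda\EE V=0\}\ge t .
\end{equation}

Let $p^{\ge}$ be the probability over $\bxi$ that $\bxi$ is admissible and $|\bxi^T\bB\bv^{(k)}|\ge d$ for some $k<K$. Define $p^{>}$ in the same way with a strict inequality. The next lemma shows that the $K$ iterations together have the same exponent as the worst one.

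\begin{lemma}[All residuals]\label{lem:net}
For a regular sequence and arbitrary signals with support $\Omega$, both $(p^{\ge})^{1/d}$ and $(p^{>})^{1/d}$ equal $\max_{k<K}\rho(\bv^{(k)})+o(1)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:net}.\end{proof}

\subsection{The Trajectory of the Residual}
\begin{lemma}[Limit of the oracle run]\label{lem:path}
Consider a regular sequence. Suppose that the empirical distribution of $\bx_\Omega$ converges weakly to a probability distribution $F$ with $F(\{0\})=0$.
\begin{itemize}
\item[(a)] If $k/K\to t\in(0,1)$, then $\bu^{(k)}\Rightarrow U_t$ and $\liminf a_k\ge\alpha_t$.
\item[(b)] For every $t\in(0,1)$, there is a sequence with $k/K\to t$ and $a_k\to\alpha_t$.
\item[(c)] $\max_{k<K}\rho(\bv^{(k)})\to\rho_F$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:path}.\end{proof}

\subsection{The Recovery Probability}
The results of this subsection hold for confined OMP ($\chi=1$) and for ordinary OMP ($\chi=0$).

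\begin{theorem}[Sharp threshold and failure exponent]\label{thm:main}
Suppose that $\bA$ in \eqref{eq:model} is a random combinatorial matrix whose parameters satisfy \eqref{eq:regime}. Let $\bx$ be a confined signal such that the empirical distribution of its $K$ nonzero entries converges weakly to a probability distribution $F$ with $F(\{0\})=0$. Let $c_F$ be given by \eqref{eq:cF}. If $c<c_F$, then $\PP\{\Suc\}\to0$. If $c>c_F$, then
\begin{equation}\label{eq:exponent}
\PP\{\Suc\}=1-n^{1-c/c_F+o(1)}.
\end{equation}
\end{theorem}
\begin{proof}
Take $D>c/c_F$ in Lemma~\ref{lem:reg} and condition on $\bB\in\mathcal G_n$. This fixes the admissible rows and the oracle run. The false columns are $n-K$ independent copies of $\bxi$.

Suppose that every admissible false column satisfies $|\bA_j^T\bB\bv^{(k)}|<d$ for all $k<K$. By induction, the algorithm follows the oracle run and selects $\Omega$. It returns $\bx$ because $\bG$ is invertible. The shortcut for $|\Gamma|=K$ gives the same output.

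Suppose instead that an admissible false column satisfies $|\bA_j^T\bB\bv^{(k)}|>d$ for some $k<K$. As long as the algorithm selects true columns, it agrees with the oracle run. It therefore selects a false column by iteration $k+1$, misses a true one, and fails. Hence
\begin{equation}\label{eq:sandwich}
1-(1-p^{>})^{n-K}\le\PP\{\Suc^c\mid\bB\}\le(n-K)p^{\ge}.
\end{equation}

By Lemmas~\ref{lem:net} and~\ref{lem:path}, both $p^>$ and $p^\ge$ equal $(\rho_F+o(1))^d=n^{-c/c_F+o(1)}$. This holds along every sequence chosen from $\mathcal G_n$, so it is uniform over $\mathcal G_n$. If $c<c_F$, the left side of \eqref{eq:sandwich} tends to $1$. If $c>c_F$, both sides equal $n^{1-c/c_F+o(1)}$. In both cases $\PP\{\bB\notin\mathcal G_n\}$ is negligible.
\end{proof}

\begin{corollary}[Random signals]\label{cor:iid}
Let $\bx$ be independent of $\bA$ and almost surely confined, with nonzero entries i.i.d.\ from $F$. Then $\PP\{\Suc\}$ tends to $0$ for $c<c_F$ and to $1$ for $c>c_F$. If $c>c_F$ and $K/\ln n\to\infty$, then \eqref{eq:exponent} holds.
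\end{corollary}
\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas}, the empirical distribution function is uniformly within $\epsilon_n$ of that of $F$, except with probability at most $2\e^{-2K\epsilon_n^2}$. Choose $\epsilon_n\to0$ with $K\epsilon_n^2\to\infty$. For the last claim, choose it with $K\epsilon_n^2/\ln n\to\infty$. Theorem~\ref{thm:main} applies to every sequence of the remaining signals, and hence uniformly to them.
\end{proof}

\begin{theorem}[The worst confined signal]\label{thm:worst}
Assume \eqref{eq:regime}. If $c>c_*$, then
\[
\sup_{\bx}\PP\{\Suc^c\}=n^{1-c/c_*+o(1)},
\]
where the supremum is over all confined signals with exactly $K$ nonzero entries. If $c<c_*$, there is a two-point distribution whose i.i.d.\ signals are confined and satisfy $\PP\{\Suc\}\to0$.
\end{theorem}
\begin{proof}
Take any sequence of confined signals and any regular sequence. Compactness, \eqref{eq:limitV}, and \eqref{eq:extremal} give $\limsup\max_k\rho(\bv^{(k)})\le\rho_*$. Lemma~\ref{lem:net} and \eqref{eq:sandwich}, with $D>c/c_*$, give the upper bound.

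For the lower bounds, let $F_z$ be the law of $Z_z-\kappa z$. Then $b(F_z)=\kappa z$ and $\alpha(F_z)=1$, so \eqref{eq:t0} gives $\rho_{F_z}\ge\rho(Z_z-\kappa z)$. For all but countably many $z\in(-1,1)$, the two atoms of $F_z$ have an irrational ratio, and every signal with these values is confined. By continuity in $z$, the supremum of $c_{F_z}$ over such $z$ is $c_*$. Now apply Theorem~\ref{thm:main} and Corollary~\ref{cor:iid}.
\end{proof}

\emph{Remark 1:} For confined OMP, \eqref{eq:strict} gives
\[
\rho_F\le\rho_*<1-\e^{-\lambda}<\lambda\qquad\text{for every }\lambda\in(0,1).
\]
The last two terms are the bases of the COMP bound and of \eqref{eq:old}. Both bounds are therefore improved at every load and for every confined signal.

\section{Explicit Thresholds}\label{sec:exp}
\begin{corollary}[Sufficient numbers of measurements]\label{cor:numbers}
For confined OMP with $\lambda=0.99$, we have $c_*<1.78$, and $c_F<0.6$ for $F=\mathcal N(0,\sigma^2)$. Consequently:
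\begin{itemize}
\item Every confined signal is recovered with probability $1-o(1)$ if $m\sim1.78K\ln n$, and with probability $1-o(1/n)$ if $m\sim3.56K\ln n$.
\item A signal with i.i.d.\ $\mathcal N(0,\sigma^2)$ nonzero entries is recovered with probability $1-o(1)$ if $m\sim0.6K\ln n$. The probability is $1-o(1/n)$ if $m\sim1.2K\ln n$ and $K/\ln n\to\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
Maximizing over all real $z$ gives
\[
\e^{-\kappa sz}(\cosh s+z\sinh s)\le\frac{\sinh s}{\kappa s}\,\e^{\kappa s\coth s-1}.
\]
At $s=0.82$, the right side is below $1.511$. Hence $\rho_*\le\e^{-1.81}(\e^{0.99\cdot1.511}-1)<0.5668$, which gives $c_*<1.78$.

For the Gaussian law, we may take $\sigma=1$ by scaling. Let $\varphi$ be its density. The cores are the restrictions of $F$ to intervals $[-a,a]$, with $b_t=0$ and $\alpha_t=a$. Since $y\varphi(y)\le\varphi(1)$ for $y\ge0$,
\[
\EE\e^{\pm sU_t/a}-1=2\int_0^1(\cosh(sv)-1)\,a\varphi(av)\,dv\le2\varphi(1)\sum_{r\ge1}\frac{s^{2r}}{2r\,(2r)!}.
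\]
At $s=2.3$, the right side is below $0.8$. Thus
\begin{equation}\label{eq:gauss}
\rho_F\le\e^{-2.3}(\e^{0.8\lambda}-\e^{-\lambda}).
\end{equation}
At $\lambda=0.99$ this is below $0.185$, which gives $c_F<0.6$. The recovery statements follow from Theorem~\ref{thm:worst} and Corollary~\ref{cor:iid}.
\end{proof}

\emph{Remark 2:} For $n=m^\tau$ with $\tau>1$, Corollary~\ref{cor:numbers} permits the sparsity $K\sim0.56\,m/(\tau\ln m)$ for every confined signal. The constant in \cite[Corollary 5]{ZWYM} is $1/\e\approx0.37$.

\begin{corollary}[Flat signals]\label{cor:flat}
If $F=\delta_\theta$ with $\theta\ne0$, then
\begin{equation}\label{eq:flat}
\rho_F=\e^{-\lambda}\min_{w\ge1}\frac{\e^{\lambda w}-\chi}{w^{1+\lambda}} .
\end{equation}
For ordinary OMP, this equals $\e\kappa^{1+\lambda}$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:flat}.\end{proof}

Table~\ref{tab} evaluates these formulas. The two rows for flat signals measure the exact gain from confinement. They also show that the bound $1.78$ is within one percent of $c_*$ at $\lambda=0.99$.

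\begin{table}[h]
\centering
\caption{Constants $c$ in $m\sim cK\ln n$, evaluated from the formulas and rounded.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\lambda=1/\e$ & $\lambda=\ln2$ & $\lambda=0.99$\\ \hline
Sufficient constant from \eqref{eq:old} & 2.72 & 3.94 & 100.5\\
Threshold of the COMP event $|\Gamma|=K$ & 2.31 & 2.08 & 2.17\\ \hline
Threshold of ordinary OMP, flat signals & 3.41 & 2.82 & 2.59\\
Threshold of confined OMP, flat signals & 2.20 & 1.85 & 1.77\\
Confined OMP, Gaussian signals, upper bound from \eqref{eq:gauss} & 1.00 & 0.70 & 0.60\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We determined the measurement threshold and the failure exponent of confined OMP for every load $\lambda\in(0,1)$, both for a given signal distribution and in the worst case. These are all the loads covered by the measurement bound of \cite{ZWYM}. The greedy iterations strictly lower the threshold, by a factor of more than three relative to COMP for Gaussian signals. We have not treated noise or loads $\lambda\ge1$. For those loads, the series in (R1) no longer controls the least squares coefficients, and a substitute for \eqref{eq:linf} is needed.

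\appendices
\section{The Proof of Lemma~\ref{lem:core}}\label{app:core}
\emph{Existence.} Minimize \eqref{eq:R} over the measures $\nu\le H$ with mass $w$ and finite second moment. A minimizing sequence is tight and has bounded second moments. Along a weakly convergent subsequence, the first moments converge and the second moment is lower semicontinuous. So a minimizer $\mu$ exists.

Move a small mass from a bounded part of $\mu$ to a bounded part of $H-\mu$. To first order, $R$ changes by this mass times the change in the average of $(x+b(\mu))^2$. By minimality, the $\mu$-essential supremum of $|x+b(\mu)|$ is at most its $(H-\mu)$-essential infimum. The latter is finite because $H\ne\mu$. Thus $\mu$ has bounded support and is a core.

\emph{Minimality of $R$ and uniqueness.} Let $\mu$ be any core of mass $w$, and write $b=b(\mu)$ and $\alpha=\alpha(\mu)$. Completing the square gives
\[
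R(\nu)=\max_{\beta\in\mathbb{R}}\left\{\int(x+\beta)^2\,d\nu-(1+1/\lambda)\beta^2\right\},
\]
with unique maximizer $b(\nu)$. Taking $\beta=b$, we get
\begin{equation}\label{eq:gap}
R(\nu)-R(\mu)-\alpha^2(|\nu|-w)\ge\int\left((x+b)^2-\alpha^2\right)d(\nu-\mu).
\end{equation}
The positive part of $\nu-\mu$ is at most $H-\mu$, so it lies on $\{|x+b|\ge\alpha\}$. The negative part is at most $\mu$, so it lies on $\{|x+b|\le\alpha\}$. The right side of \eqref{eq:gap} is therefore nonnegative, which proves \eqref{eq:subgrad}.

If $|\nu|=w$ and $R(\nu)=R(\mu)$, then equality holds throughout. Hence $b(\nu)=b$, and $\nu-\mu$ is supported on $\{-b-\alpha,-b+\alpha\}$. This signed measure has zero mass and zero first moment, so it vanishes. By \eqref{eq:subgrad}, two cores of the same mass have the same value of $R$, so they coincide.

\emph{Minimality of $\alpha$.} Suppose that $|\nu|=w$ and $\alpha(\nu)<\alpha$. After reflecting the line if necessary, assume $b(\nu)\ge b$. On the support of $\nu$ we have $x+b\le x+b(\nu)<\alpha$. So the positive part of $\nu-\mu$ lies on $\{x+b\le-\alpha\}$, while the negative part lies on $\{x+b\ge-\alpha\}$. These parts are mutually singular and have the same positive mass. Hence $\int x\,d\nu<\int x\,d\mu$, which contradicts $b(\nu)\ge b$.\hfill$\square$

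\section{The Proof of Lemma~\ref{lem:reg}}\label{app:reg}
The entries of independent, uniformly permuted columns are negatively associated~\cite{JP}. We use the following consequence: for nonnegative nondecreasing functions of disjoint sets of entries, the expectation of the product is at most the product of the expectations.

\emph{Property (R2).} Fix a true or false column $\bA_j$ and condition on it. Put $L_i'=\sum_{l\in\Omega\setminus\{j\}}A_{i,l}$ and $g(r)=(r+1)1_{\{r\ge T\}}$. Then $L_i1_{\{L_i>T\}}\le g(L_i')$. Also $\PP\{L'_i=r\}\le1/r!$, because $Kd\le m$. Given $s>0$, choose $T$ so large that
\[
\EE\e^{sg(L_i')}\le1+\sum_{r\ge T}\frac{\e^{s(r+1)}}{r!}\le2 .
\]
With $T_h=T$, negative association and Markov's inequality give
\[
\PP\{\bA_j^T\bl^{(h)}>d/h\}\le(2\e^{-s/h})^d.
\]
Given a constant $D'$, choose $s$ so that this is at most $\e^{-(2h+D')d}$. Apply a union bound to the true columns, and Markov's inequality to the conditional probability over $\bxi$. Then (R2) fails with probability at most $(K+1)\sum_{h\ge1}\e^{-(h+D')d}$. This is $o(n^{-D})$ if $D'$ is large.

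\emph{Property (R1).} Some row sums of $\bN$ may exceed $1$. We show that each column meets only a bounded number of columns with a large row sum.

Let $\eta=(\ln K)^{-1/2}$. Two given columns share at least $\eta d$ rows with probability at most $2^d(d/m)^{\eta d}\le(2\e^{-\sqrt{\ln K}})^d$. Hence all entries of $\bN$ are below $\eta$, except with probability $o(n^{-D})$.

Fix $\lambda_1\in(\lambda,1)$, and call $l\in\Omega$ \emph{heavy} if $(\bN\one)_l>\lambda_1$. Choose $s>0$ with $\gamma=s\lambda_1-\lambda(\e^s-1)>0$. Fix an integer $q$, an index $j\in\Omega$, and a set $Q\subseteq\Omega\setminus\{j\}$ of size $q$. All the columns in $Q$ meet $\bA_j$ with probability at most $(d^2/m)^q$.

Condition on the columns in $Q\cup\{j\}$, and assume that their pairwise overlaps are below $\eta d$. The vector $\bw=\sum_{l\in Q}\bA_l$ has entries at most $q$, and at most $q^2\eta d$ of them exceed $1$. Thus $\sum_i(\e^{sw_i}-1)\le qd(\e^s-1)+o(d)$. If every index in $Q$ is heavy, then
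\[
\sum_{l\in\Omega\setminus(Q\cup\{j\})}\bw^T\bA_l\ge q\lambda_1d-q^2\eta d .
\]
The terms are independent, and negative association gives $\EE\e^{s\bw^T\bA_l}\le\exp\left(\frac dm\sum_i(\e^{sw_i}-1)\right)$. The displayed event therefore has conditional probability at most $\e^{-q\gamma d+o(d)}$. Summing over $j$ and $Q$ gives at most
\[
K^{q+1}(d^2/m)^q\e^{-q\gamma d+o(d)}\le Kd^q\e^{-q\gamma d+o(d)},
\]
which is $o(n^{-D})$ for a large fixed $q$.

Outside these exceptional events, the indicator $\one_{\mathcal H}$ of the heavy set satisfies $\bN\one_{\mathcal H}\le q\eta\one$. By (R2), $\bN\one\le(T_1+1)\one$. Put $M=(T_1+1)/\lambda_1$, $\boldsymbol g=\one+M\one_{\mathcal H}$, and $\lambda_2=(1+\lambda_1)/2$. For large $n$,
\[
\bN\boldsymbol g\le\lambda_1\boldsymbol g+Mq\eta\one\le\lambda_2\boldsymbol g .
\]
Hence $\|\bN^r\one\|_\infty\le(1+M)\lambda_2^r$, which gives (R1).

\emph{Property (R3).} Take $1$-Lipschitz functions $f_1,f_2,\dots$, bounded by $1$, that determine weak convergence of probability measures on $\mathbb{R}$. Put $\Phi_l(\bv)=m^{-1}\sum_if_l((\bB\bv)_i)$.

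For a fixed $\bv$, reveal the positions of the $Kd$ ones of $\bB$ one at a time, sampling each column without replacement. Two choices of the next position can be coupled by transposing the two rows within that column. The final matrices then differ in at most two rows. So the martingale differences of $\Phi_l(\bv)$ are at most $4/m$, and Azuma's inequality gives
\[
\PP\{|\Phi_l(\bv)-\EE\Phi_l(\bv)|>1/h\}\le2\e^{-m/(32h^2)}.
\]
For fixed $h$, the grid of mesh $1/h$ in $[-h,h]^\Omega$ has $\e^{O(K)}=\e^{o(m)}$ points. Also $|\Phi_l(\bv)-\Phi_l(\bv')|\le\|\bv-\bv'\|_\infty$. Since $m/\ln n\to\infty$,
\[
\max_{l\le h}\ \sup_{\|\bv\|_\infty\le h}|\Phi_l(\bv)-\EE\Phi_l(\bv)|\le3/h
\]
except with probability $o(n^{-D})$. This remains true if $h=h_n\to\infty$ slowly enough.

The entries of a row of $\bB$ are independent Bernoulli$(d/m)$ variables. Replacing them by Poisson$(d/m)$ variables costs at most $K(d/m)^2\to0$ in total variation. After this replacement, $(\bB\bv)_i$ is compound Poisson with intensity $Kd/m$, and its jumps have the empirical distribution of $\bv$. Hence $\bv\Rightarrow V$ implies $\EE\Phi_l(\bv)\to\int f_l\,d\,\mathrm{CP}(V)$, and (R3) follows. Let $\mathcal G_n$ be the intersection of all the good events above.

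\emph{Proof of \eqref{eq:gram}.} Summing (R2) over $j\in\Omega$ gives $\sum_iL_i^21_{\{L_i>T_h\}}\le Kd/h$. Since $|(\bB\bv)_i|\le\|\bv\|_\infty L_i$, the squared entries of $\bB\bv$ are uniformly integrable when $\bv$ is bounded. Thus $\bv\Rightarrow V$ and (R3) imply
\begin{equation}\label{eq:quad}
\frac{\bv^T\bG\bv}{K}=\frac{m}{Kd}\cdot\frac{\|\bB\bv\|_2^2}{m}\to\EE V^2+\lambda(\EE V)^2 .
\end{equation}
Put $\boldsymbol\Delta=\bG-\boldsymbol I-\lambda\one\one^T/K$. By passing to subsequences, $\bv^T\boldsymbol\Delta\bv=o(K)$ for every bounded sequence $\bv$. Polarization gives $\bw^T\boldsymbol\Delta\bv=o(K)$ for every two bounded sequences. Taking $\bw=\operatorname{sign}(\boldsymbol\Delta\bv)$ proves \eqref{eq:gram}.\hfill$\square$

\section{The Proof of Lemma~\ref{lem:ld}}\label{app:ld}
By compactness and the continuity of $\rho$, it suffices to treat a sequence $\bv\Rightarrow V$ and to prove the one-sided statement with limit $\rho_+(V)$. Put $\bw=\bB\bv$ and
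\[
\pi_n=\frac1m\sum_{i\ \mathrm{admissible}}\delta_{w_i}.
\]
Applying (R3) to $\one$ shows that the fraction of rows with $L_i=0$ tends to $\e^{-\lambda}$. On these rows $w_i=0$. Therefore $\pi_n$ converges weakly to $\pi=\mathrm{CP}(V)-\chi\e^{-\lambda}\delta_0$.

\emph{Upper bound.} We have $w_i\le\min\{w_i,MT_h\}+M\ell^{(h)}_i$. For nonnegative numbers $g_i$, Maclaurin's inequality gives $\EE\prod_{i:\xi_i=1}g_i\le(m^{-1}\sum_ig_i)^d$. Apply it with $g_i=\e^{s\min\{w_i,MT_h\}}$ on the admissible rows and $g_i=0$ elsewhere. By (R2) and Markov's inequality, for $s\ge0$,
\[
\PP_{\bxi}\{\bxi\text{ admissible},\ \bxi^T\bw\ge d\}\le\e^{-hd}+\left[\e^{-s(1-M/h)}\int\e^{s\min\{y,MT_h\}}\,d\pi_n(y)\right]^d .
\]
The integrand is bounded and continuous. So the upper limit of the $d$-th root is at most $\max\{\e^{-h},\e^{-s(1-M/h)}\psi_V(s)\}$. Let $h\to\infty$ and take the infimum over $s$.

\emph{Lower bound.} We may assume $\PP\{V>0\}>0$, so that the support of $\pi$ is unbounded above. Fix a small $\epsilon>0$. Choose finitely many disjoint open intervals, each of length at most $\epsilon$ and of positive $\pi$-measure, whose union $J$ covers $[-1/\epsilon,1/\epsilon]$ up to a $\pi$-null set.

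Draw the $d$ positions of $\bxi$ successively. For each chosen interval $I$ and large $n$, the next position is an admissible row with $w_i\in I$ with conditional probability at least $\pi_n(I)-d/m\ge(1-\epsilon)\pi(I)$. Summing over sequences of intervals gives
\[
\PP_{\bxi}\{\bxi\text{ admissible},\ \bxi^T\bw>d\}\ge(1-\epsilon)^d\,(\pi|_J)^{\otimes d}\{y_1+\dots+y_d\ge(1+\epsilon)d\}.
\]
Apply Cram\'er's theorem for half-lines \cite[Sec.~2.2.1]{DZ} to the normalization of $\pi|_J$. It shows that the $d$-th root of the right side tends to
\[
(1-\epsilon)\inf_{s\ge0}\e^{-s(1+\epsilon)}\int_J\e^{sy}\,d\pi(y).
\]
For small $\epsilon$, the mass $\pi(J\cap(3,\infty))$ is bounded below. The infimum can thus be restricted to a compact interval that does not depend on $\epsilon$. On that interval, the expression converges uniformly to $\e^{-s}\psi_V(s)$ as $\epsilon\downarrow0$. This gives the lower bound $\rho_+(V)$.\hfill$\square$

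\section{The Proof of Lemma~\ref{lem:net}}\label{app:net}
The lower bound on $p^>$ follows by applying Lemma~\ref{lem:ld} to a maximizing $k$. It remains to bound $p^\ge$ from above.

Let $\bw^{(k)}$ be the vector $\bx_\Omega/a_k$ with its entries clipped to $[-C,C]$. Put $\sigma_k=\|\bw^{(k)}\|_1/K$ and $\beta_k=\lambda\bar v^{(k)}$. Both numbers lie in $[-C,C]$. Each entry of $\bw^{(k)}$ has a fixed sign, and its magnitude is nonincreasing in $a_k$. Hence
\[
\|\bw^{(k)}-\bw^{(k')}\|_1=K|\sigma_k-\sigma_{k'}|.
\]
On $S_k$, the vectors $\bv^{(k)}$ and $\bw^{(k)}$ agree by \eqref{eq:linf}. On $\Lambda_k$, \eqref{eq:gram} and \eqref{eq:normal} give $\sum_{j\in\Lambda_k}|v^{(k)}_j+\beta_k|=o(K)$, uniformly in $k$. Since the sets $\Lambda_k$ are nested,
\[
\|\bv^{(k)}-\bv^{(k')}\|_1\le K|\sigma_k-\sigma_{k'}|+K|\beta_k-\beta_{k'}|+2C|k-k'|+o(K).
\]

Partition $\mathbb{R}^3$ into cubes of side $1/d$, and group the iterations by the cube containing $(\sigma_k,\beta_k,k/K)$. There are $O(d^3)$ groups. Choose one representative in each. If $k'$ represents the group of $k$, then $\|\bv^{(k)}-\bv^{(k')}\|_1=o(K)$ uniformly.

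Fix $\epsilon\in(0,1/2)$. The inequality $|\bxi^T\bB\bv^{(k)}|\ge d$ implies
\[
|\bxi^T\bB\bv^{(k')}|\ge(1-\epsilon)d\quad\text{or}\quad|\bxi^T\bB(\bv^{(k)}-\bv^{(k')})|\ge\epsilon d .
\]
We have $\rho((\bv^{(k)}-\bv^{(k')})/\epsilon)\to\rho(0)=0$ uniformly in $k$. Lemma~\ref{lem:ld} therefore gives
\[
p^\ge\le O(d^3)\left(\max_k\rho\left(\frac{\bv^{(k)}}{1-\epsilon}\right)+o(1)\right)^d+K\,(o(1))^d .
\]
Take $d$-th roots, using $K=\e^{O(d)}$. Then let $\epsilon\downarrow0$, using the uniform continuity of $\rho$ on the compact set of laws on $[-2C,2C]$.\hfill$\square$

\section{The Proof of Lemma~\ref{lem:path}}\label{app:path}
Put $W_k=\|\bB\bu^{(k)}\|_2^2/d$. The least squares update does at least as well as subtracting the projection of the residual on the newly selected column. Together with \eqref{eq:normal}, this gives
\begin{equation}\label{eq:energy}
W_k-W_{k+1}\ge a_k^2,\qquad W_k=\sum_{j\in S_k}x_j(\bG\bu^{(k)})_j .
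\end{equation}

\emph{Step 1: Large entries are removed early.} Consider the iterations with $2^l<a_k\le2^{l+1}$. At the first of them, \eqref{eq:linf} and \eqref{eq:energy} give
\[
W_k\le2^{l+1}\sum_{j\in\Omega}|x_j|1_{\{|x_j|\le C2^{l+1}\}}.
\]
Each such iteration lowers $W$ by more than $4^l$, so their number is at most $2^{1-l}\sum_j|x_j|1_{\{|x_j|\le C2^{l+1}\}}$. Summing over $l\ge l_0$, we obtain
\[
\frac{\#\{k:a_k>2^{l_0}\}}{K}\le\frac1K\sum_{j\in\Omega}\min\{2^{2-l_0}|x_j|,8C\}\to\int\min\{2^{2-l_0}|x|,8C\}\,dF .
\]
Given $t\in(0,1)$, choose $l_0$ so that the limit is below $t/2$. For large $n$, some $k\le tK$ then has $a_k\le2^{l_0}$, and hence $\|\bx_{S_k}\|_\infty\le C2^{l_0}$. Since the sets $S_k$ decrease, \eqref{eq:linf} gives
\begin{equation}\label{eq:bounded}
\max_{tK\le k<K}\|\bu^{(k)}\|_\infty\le C^22^{l_0}.
\end{equation}

\emph{Step 2: Subsequential limits.} Put $\nu^{(k)}=K^{-1}\sum_{j\in S_k}\delta_{x_j}$. These measures are tight, they decrease in $k$, and consecutive ones differ by mass $1/K$. By a diagonal argument, every subsequence has a further subsequence along which $\nu^{(k)}\to\nu_t$ weakly whenever $k/K\to t\in[0,1]$. The limits decrease in $t$, with $\nu_0=F$ and $|\nu_t|=1-t$. By \eqref{eq:bounded}, $\nu_t$ has bounded support for $t>0$.

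Let $k/K\to t\in(0,1)$ and put $\beta=\lambda\bar u^{(k)}$. By \eqref{eq:bounded}, \eqref{eq:gram}, and \eqref{eq:normal},
\begin{equation}\label{eq:approx}
\sum_{j\in\Lambda_k}|u_j^{(k)}+\beta|+\sum_{j\in S_k}|(\bG\bu^{(k)})_j-x_j-\beta|=o(K).
\end{equation}
The first sum gives $\beta=\lambda(\int x\,d\nu_t-t\beta)+o(1)$, so $\beta\to b(\nu_t)$. The limiting law of $\bu^{(k)}$ is therefore $\nu_t+t\delta_{-b(\nu_t)}$. Next,
\begin{equation}\label{eq:fluid}
W_k/K\to R(\nu_t),\qquad\liminf a_k\ge\alpha(\nu_t).
\end{equation}
The first claim follows from \eqref{eq:quad}. The second follows from the second sum in \eqref{eq:approx}, because each neighborhood of a point of $\operatorname{supp}\nu_t$ contains a positive fraction of the entries of $\bx_{S_k}$.

\emph{Step 3: Identification of the limit.} Fix $0<t_0<t<1$. For $\tau\in(t_0,1)$, let $\mu'_\tau$ be the core of $\nu_{t_0}$ with mass $1-\tau$. By \eqref{eq:subgrad}, the function $\tau\mapsto R(\mu'_\tau)$ has the subgradient $-\alpha(\mu'_\tau)^2$ at every point, so it is convex. It tends to $R(\nu_{t_0})$ as $\tau\downarrow t_0$, since $\nu_{t_0}$ has bounded support. Thus
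\[
R(\nu_{t_0})-R(\mu'_t)=\int_{t_0}^t\alpha(\mu'_\tau)^2\,d\tau .
\]
Lemma~\ref{lem:core} also gives $\alpha(\nu_\tau)\ge\alpha(\mu'_\tau)$. By \eqref{eq:energy}, \eqref{eq:fluid}, and Fatou's lemma,
\[
R(\nu_{t_0})-R(\nu_t)\ge\int_{t_0}^t\liminf a_{\lfloor\tau K\rfloor}^2\,d\tau\ge\int_{t_0}^t\alpha(\mu'_\tau)^2\,d\tau .
\]
Hence $R(\nu_t)\le R(\mu'_t)$, and Lemma~\ref{lem:core} forces $\nu_t=\mu'_t$.

It follows that $\nu_{t_0}-\nu_t$ is concentrated on $\{|x+b(\nu_t)|\ge\alpha(\nu_t)\}$. As $t_0\downarrow0$, we have $\nu_{t_0}\to F$ in total variation, so the same holds for $F-\nu_t$. Thus $\nu_t$ is the core $\mu_t$ of $F$. This limit does not depend on the subsequence, and (a) follows from Step~2.

\emph{Step 4: Proof of (b).} For $t<t'<1$, \eqref{eq:energy}, \eqref{eq:fluid}, and \eqref{eq:subgrad} give
\[
\frac1K\sum_{k=\lfloor tK\rfloor}^{\lfloor t'K\rfloor-1}a_k^2\le R(\mu_t)-R(\mu_{t'})+o(1)\le(t'-t)\alpha_t^2+o(1).
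\]
So some $k$ in this range has $a_k\le\alpha_t+o(1)$. Let $t'\downarrow t$ slowly with $n$, and use (a) for the reverse inequality.

\emph{Step 5: Proof of (c).} Parts (a) and (b) give $\liminf\max_k\rho(\bv^{(k)})\ge\rho_F$. For the upper bound, choose a maximizing $k$. Pass to a subsequence with $k/K\to t\in[0,1]$, $a_k\to a\in[0,\infty]$, and $\bv^{(k)}\Rightarrow V$. We check that $\rho(V)\le\rho_F$ in each case.
\begin{itemize}
\item If $0<t<1$, then (a) shows that $a\ge\alpha_t$ and that $V$ has the law of $U_t/a$. Hence $\rho(V)\le\rho(U_t/\alpha_t)$.
\item If $t=1$, then \eqref{eq:limitV} gives $V=-\lambda\EE V$ almost surely, so $V=0$.
\item If $t=0$, then $v_j^{(k)}=x_j/a_k$ for all but $o(K)$ indices. If $a=\infty$, this gives $V=0$. If $a<\infty$, then \eqref{eq:linf} shows that $F$ is supported in $[-Ca,Ca]$. So $a>0$, and $V$ has the law of $X/a$ with $X\sim F$. Now \eqref{eq:limitV} gives $a\ge\alpha(F)$, and \eqref{eq:t0} applies.\hfill$\square$
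\end{itemize}

\section{The Proof of Corollary~\ref{cor:flat}}\label{app:flat}
By scaling and reflection, take $\theta=1$. Then $\mu_t=(1-t)\delta_1$, and $V=U_t/\alpha_t$ has the law of $Z-\kappa z$, where $Z\in\{0,1\}$ has mean $z=1-t$. Also $\alpha(F)=1+\lambda$. With the substitution $w=\e^{s/(1+\lambda)}$, \eqref{eq:t0} shows that $\rho_F$ is at least the right side of \eqref{eq:flat}.

For the reverse inequality, let $w$ be the minimizer in \eqref{eq:flat} and put $s=(1+\lambda)\ln w$. It suffices to show that $\EE\e^{\pm sV}\le w$ for all $z\in[0,1]$. Since $\kappa<1/2$, we have $\EE\e^{-sV}\le\e^{\kappa s}\le\e^{(1-\kappa)s}=w$. The function
\[
\ln\EE\e^{sV}=\ln(1+z(\e^s-1))-\kappa sz
\]
is concave in $z$ and equals $\ln w$ at $z=1$. Its derivative there is $1-\e^{-s}-\kappa s$, so it remains to show that this number is nonnegative.

If $\chi=1$, the minimizer satisfies $1+\lambda=\lambda w/(1-\e^{-\lambda w})\ge1+\lambda w/2$. Hence $w\le2$ and $s\le2\ln2$. This gives $(1-\e^{-s})/s\ge3/(8\ln2)>1/2>\kappa$.

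If $\chi=0$, the minimizer is $w=1+1/\lambda$. Then $\kappa s=\lambda\ln(1+1/\lambda)\le\ln2<3/4$, while $\e^{-s}=(1+1/\lambda)^{-1-\lambda}\le1/4$. Substituting this $w$ into \eqref{eq:flat} gives $\e\kappa^{1+\lambda}$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{TG} J.~A. Tropp and A.~C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~12, 2007.
\bibitem{FR} A.~K. Fletcher and S.~Rangan, ``Orthogonal matching pursuit: A Brownian motion analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~3, 2012, arXiv:1105.5853.
\bibitem{WZY} J.~Wen, R.~Zhang, and W.~Yu, ``Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020, arXiv:2008.05071.
\bibitem{SBB} S.~Sarvotham, D.~Baron, and R.~G. Baraniuk, ``Sudocodes: Fast measurement and reconstruction of sparse signals,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2006.
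\bibitem{KDXH} M.~A. Khajehnejad, A.~G. Dimakis, W.~Xu, and B.~Hassibi, ``Sparse recovery of nonnegative signals with minimal expansion,'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~1, 2011.
\bibitem{ZWYM} X.~Zhao, J.~Wen, H.~Yang, and X.~Ma, ``Confined orthogonal matching pursuit for sparse random combinatorial matrices,'' arXiv:2501.01008, 2025.
\bibitem{JAS} O.~Johnson, M.~Aldridge, and J.~Scarlett, ``Performance of group testing algorithms with near-constant tests per item,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, 2019, arXiv:1612.07122.
\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' in \emph{Proc. Allerton Conf.}, 2008, arXiv:0804.4666.
\bibitem{Mas} P.~Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol.~18, no.~3, 1990.
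\bibitem{JP} K.~Joag-Dev and F.~Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, vol.~11, no.~1, 1983.
\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd~ed. Springer, 1998.
\end{thebibliography}
\end{document}
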